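# A Short Convergence Proof for the Smoothing of Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabriel and Moré proved that, for a mixed complementarity problem with a continuously differentiable mapping, every regular limit point of asymptotically stationary iterates of the smoothed least squares problems is a solution, provided that the smoothing parameter tends to zero. We give a short, self-contained proof under the same hypotheses. The determinant of a limiting Jacobian is affine in each limiting slope of the smoothing function. Rounding these slopes to 0 or 1 leaves a single principal minor, whose sign is fixed by the definition of regularity. No theorem on P- or P₀-matrices is needed.

## 1 Introduction

The mixed complementarity problem is specified by a mapping $f:\mathbb R^n\to\mathbb R^n$ and bounds $-\infty\le l_i<u_i\le+\infty$. It asks for a vector $x\in\mathbb R^n$ with $l\le x\le u$ and

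$$
\begin{aligned}
f_i(x)=0\quad&\text{if}\quad l_i<x_i<u_i,\\
f_i(x)\ge0\quad&\text{if}\quad x_i=l_i,\\
f_i(x)\le0\quad&\text{if}\quad x_i=u_i.
\end{aligned}
\tag{1.1}
$$

Building on work of Chen and Mangasarian [2], Gabriel and Moré [7] replace a nonsmooth residual $r$ for (1.1) by a smooth residual $r_\lambda$, and minimize $\frac12\|r_\lambda(x)\|^2$ approximately for a sequence of positive parameters $\lambda_k\to0$. With $r_k=r_{\lambda_k}$, their only requirement on the iterates is

$$
r_k'(x_k)^Tr_k(x_k)\to0. \tag{1.2}
$$

Their main theorem [7, Theorem 4.7] states that if $f$ is continuously differentiable, then every regular limit point of $\{x_k\}$ solves (1.1). The difficulty lies in showing that the limits of the Jacobians are nonsingular [7, Theorem 4.6]. Their proof combines the Sandberg–Willson characterization of P₀-matrices [10], a block reduction of the limiting Jacobian, the quotient formula for nested Schur complements, and the result of Chen and Harker [1] that Schur complements of P₀-matrices are P₀-matrices.

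We prove both theorems without these four ingredients. In their place we use the fact that a function that is affine in each variable attains its minimum over a cube at a vertex. This device is familiar for determinants of interval matrices; see Rohn [9] and the exposition of Foniok [6]. The closest matrix result is that of Johnson and Tsatsomeros [8], which uses P-matrices to characterize when all row-wise convex combinations of two matrices are nonsingular. We claim no novelty for the device. Our point is that it applies directly to the unreduced Jacobian, and that the condition left at the vertices is exactly the regularity hypothesis.

Sections 2 and 3 define the smoothing and pass to the limit. Section 4 contains the rounding argument and the main theorem. In Section 5 we compare the proof with the nonsingularity argument that is customary in later work.

We write $A_{\mathcal J,\mathcal K}$ for the submatrix of $A$ with rows in $\mathcal J$ and columns in $\mathcal K$, and $A_{\mathcal K}$ for $A_{\mathcal K,\mathcal K}$. The empty matrix has determinant 1. A P₀-matrix (P-matrix) is a square matrix whose principal minors are nonnegative (positive).

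## 2 Smoothing Functions

Throughout, $\rho$ is an arbitrary probability density on $\mathbb R$ with $\kappa=\int|s|\rho(s)\,ds<\infty$. Given $-\infty\le a<b\le+\infty$, let $\phi(\alpha)=\operatorname{mid}(a,b,\alpha)$ be the point of $[a,b]$ nearest to $\alpha\in\mathbb R$, and let $\chi$ be the indicator function of $(a,b)$. The smoothing function of [7] is

$$
p_\lambda(\alpha)=\int\phi(\alpha-\lambda s)\rho(s)\,ds,\qquad\lambda>0.
$$

**Lemma 2.1** *The function $p_\lambda$ is differentiable, with $0\le p_\lambda'\le1$. If $\alpha_k\to\alpha$ and $\lambda_k\to0$, then $p_{\lambda_k}(\alpha_k)\to\phi(\alpha)$. If in addition $\alpha\notin\{a,b\}$, then $p_{\lambda_k}'(\alpha_k)\to\chi(\alpha)$.*

**Proof.** Since $\phi$ is 1-Lipschitz,

$$
|p_{\lambda_k}(\alpha_k)-\phi(\alpha)|\le|\alpha_k-\alpha|+\kappa\lambda_k\to0.
$$

The difference quotients of $\phi$ are bounded by 1, and $\phi'=\chi$ except at $a$ and $b$. Dominated convergence therefore gives

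$$
p_\lambda'(\alpha)=\int\chi(\alpha-\lambda s)\rho(s)\,ds\in[0,1].
$$

If $\alpha\notin\{a,b\}$, then $\chi(\alpha_k-\lambda_ks)\to\chi(\alpha)$ for every $s$, and dominated convergence gives the last claim. ∎

## 3 The Mixed Complementarity Problem

We apply $\operatorname{mid}$ and $p_\lambda$ to vectors componentwise, with $(a,b)=(l_i,u_i)$ in component $i$. The residual and the smooth residual are

$$
r(x)=x-\operatorname{mid}(l,u,x-f(x)),\qquad r_\lambda(x)=x-p_\lambda(x-f(x)).
$$

**Lemma 3.1** *If $r(x)=0$, then $x$ solves (1.1).*

**Proof.** The point of $[l_i,u_i]$ nearest to $x_i-f_i(x)$ is $x_i$. Hence $l_i\le x_i\le u_i$, and $f_i(x)>0$ forces $x_i=l_i$, while $f_i(x)<0$ forces $x_i=u_i$. ∎

From now on $f$ is continuously differentiable. Fix $x^*\in\mathbb R^n$ and set $A=f'(x^*)$. Partition the indices into sets $\mathcal I$, $\mathcal B$ and $\mathcal E$, according to whether $x_i^*-f_i(x^*)$ lies in $(l_i,u_i)$, in $\{l_i,u_i\}$, or outside $[l_i,u_i]$. The limiting Jacobians at $x^*$ are described by the cube

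$$
Q=\{d\in[0,1]^n:\ d_i=1\text{ for }i\in\mathcal I,\ \ d_i=0\text{ for }i\in\mathcal E\}
$$

and the matrices

$$
M(d)=I-\operatorname{diag}(d)\,(I-A).
$$

**Lemma 3.2** *If $x_k\to x^*$ and $\lambda_k\to0$, then $r_k(x_k)\to r(x^*)$, and a subsequence of $\{r_k'(x_k)\}$ converges to $M(d)$ for some $d\in Q$.*

**Proof.** Apply Lemma 2.1 to the components of $x_k-f(x_k)$. It gives $r_k(x_k)\to r(x^*)$ and, with the chain rule,

$$
r_k'(x_k)=I-\operatorname{diag}(d^k)\,(I-f'(x_k)),
$$

where $d^k\in[0,1]^n$, $d_i^k\to1$ for $i\in\mathcal I$, and $d_i^k\to0$ for $i\in\mathcal E$. Now take a convergent subsequence of $\{d^k\}$. ∎

## 4 Regularity

The following condition is that of [7, Definition 4.5]. It does not require $x^*$ to be feasible.

**Definition 4.1** *The point $x^*$ is* regular *if $A_{\mathcal I\cup\mathcal J}$ is nonsingular for every $\mathcal J\subseteq\mathcal B$, and the Schur complement*

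$$
S=A_{\mathcal B}-A_{\mathcal B,\mathcal I}A_{\mathcal I}^{-1}A_{\mathcal I,\mathcal B}
$$

*is a P₀-matrix.*

The next lemma replaces all of the matrix theory in the original proof.

**Lemma 4.2** *If $x^*$ is regular, then $M(d)$ is nonsingular for every $d\in Q$.*

**Proof.** The variable $d_i$ enters $M(d)$ only in row $i$, and does so affinely. Thus

$$
g(d)=\det M(d)/\det A_{\mathcal I}
$$

is affine in each $d_i$ separately. We can therefore move the coordinates $d_i$ with $i\in\mathcal B$, one at a time, to 0 or 1 without increasing $g$.

Let $\mathcal J\subseteq\mathcal B$ index the coordinates that end at 1. The final matrix agrees with $A$ in the rows $\mathcal I\cup\mathcal J$ and with the identity in the other rows, so its determinant is $\det A_{\mathcal I\cup\mathcal J}$. Hence

$$
g(d)\ \ge\ \frac{\det A_{\mathcal I\cup\mathcal J}}{\det A_{\mathcal I}}\ =\ \det S_{\mathcal J}. \tag{4.1}
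$$

The equality holds because subtracting $A_{\mathcal J,\mathcal I}A_{\mathcal I}^{-1}$ times the rows $\mathcal I$ from the rows $\mathcal J$ makes $A_{\mathcal I\cup\mathcal J}$ block triangular, with diagonal blocks $A_{\mathcal I}$ and $S_{\mathcal J}$. By regularity, the middle term of (4.1) is nonzero and the last term is nonnegative. Thus $g(d)>0$. ∎

We can now prove the main theorem of Gabriel and Moré.

**Theorem 4.3** *Let $f:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, let $\lambda_k>0$ tend to zero, and let $\{x_k\}$ satisfy (1.2). Then every regular limit point $x^*$ of $\{x_k\}$ solves (1.1).*

**Proof.** Pass to a subsequence with $x_k\to x^*$. By Lemma 3.2 and (1.2), we have $M(d)^Tr(x^*)=0$ for some $d\in Q$. Lemma 4.2 gives $r(x^*)=0$, and Lemma 3.1 applies. ∎

Their theorem on Jacobians [7, Theorem 4.6], which does not assume (1.2), also follows. Suppose that $\lambda_k\to0$ and that $\{x_k\}$ converges to a regular point. Lemma 3.2, applied to any subsequence along which $r_k'(x_k)$ converges, shows that the limit is $M(d)$ for some $d\in Q$. This limit is nonsingular by Lemma 4.2.

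## 5 Concluding Remarks

We know of no later paper that reproves Theorem 4.3, but nonsingularity results like Lemma 4.2 are common in the analysis of Newton methods at regular solutions; see, for example, Facchinei and Soares [3] and Ferris, Kanzow, and Munson [4]. Adapted to our setting, the customary argument has three steps:

1. Show that $S$ is a P-matrix. Under Definition 4.1 this is an observation of Facchinei and Kanzow, recorded in [7, Section 5].
2. Eliminate the blocks $\mathcal E$ and $\mathcal I$ from the system $M(d)v=0$.
3. Exclude nonzero solutions of the reduced system by a characterization of P-matrices, such as the sign-reversal theorem of Fiedler and Pták [5].

The first step is the computation that follows (4.1). Rounding lets the proof end there, without the second step, the third step, or the theorem on which the third step relies.

Gabriel and Moré give two equivalent definitions of a P₀-matrix, and we have used the one by minors. The other asks that every $v\ne0$ have an index $i$ with $v_i\ne0$ and $v_i(Sv)_i\ge0$. Our choice conceals no work. If $\det S_{\mathcal J}<0$, then the monic polynomial $\det(S_{\mathcal J}+tI)$ has a root $t>0$. A corresponding null vector, extended by zeros, satisfies $v_i(Sv)_i=-tv_i^2<0$ whenever $v_i\ne0$, so the other definition fails as well.
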